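# Consecutive Co-Clustering Under Arbitrary Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consecutive co-clustering cuts a matrix into $k$ intervals of rows and $\ell$ intervals of columns so that all resulting submatrices are homogeneous. We let a conflict graph specify which values must not share a submatrix, and we determine the complexity of the problem for every hereditary class of conflict graphs. The problem is W[1]-hard with respect to $k+\ell$ if the class contains all matchings, all half graphs, or all crowns with an added isolated vertex. For every other class it is fixed-parameter tractable. For tensors of order at least three, every class is either polynomial-time solvable or W[1]-hard.

In particular, we answer a question of Bulteau, Froese, Hartung, and Niedermeier: consecutive co-clustering under the maximum norm is W[1]-hard, and exhaustive search is essentially optimal under the Exponential Time Hypothesis. Nevertheless, the minimum cost can be approximated within any factor $1+\varepsilon$ in fixed-parameter time.

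## 1 Introduction

A co-clustering partitions the rows and the columns of a matrix into blocks. Each row block meets each column block in a *cluster*, and all clusters should be homogeneous. When rows and columns come in a meaningful order, as in the discretization of numerical features, the blocks have to be intervals.

Bulteau et al. [4] studied co-clustering under the maximum norm, where the entries of a cluster may differ by at most a given cost $c$. They proved that the version with intervals, Consecutive Co-Clustering$_\infty$, is NP-hard, and asked whether it is fixed-parameter tractable with respect to the number of blocks. They also proposed a broader program: regard two values at distance more than $c$ as adjacent in a *conflict graph*, and study co-clustering through the structure of such graphs. We carry out this program for consecutive co-clustering. For a graph class $\mathcal G$, the problem reads as follows.

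> **Consecutive Co-Clustering($\mathcal G$)**
>
> **Input:** A graph $H\in\mathcal G$ with vertex set $\Sigma$, a matrix $A\in\Sigma^{m\times n}$, and positive integers $k,\ell$.
>
> **Question:** Can the rows be split into at most $k$ intervals and the columns into at most $\ell$ intervals so that the symbols of each cluster form an independent set of $H$?

**Related Work.** Two special cases mark the known extremes. If $H=K_2+K_1$, an edge plus an isolated vertex, then the task is to separate red from blue points by axis-parallel lines. This is the NP-hard Optimal Discretization problem [6]. Answering a question of Bonnet et al. [2] and Froese [13], Kratsch et al. [18] solved it for $w$ lines in $2^{O(w^2\log w)}n^{O(1)}$ time. Theirs is the work closest to ours. It handles two colors, and thus leaves the maximum norm over larger alphabets open. Kozma and Tan [17] recently gave improved exponential-time algorithms for Optimal Discretization.

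If $H$ is a matching and each symbol occurs once, then every edge spans a rectangle that has to be cut. This is essentially Rectangle Stabbing, which is W[1]-hard [11, 14]; see Chu et al. [7] for its parameterized approximability. The hardness of matchings should therefore be credited to these works. One of our reductions happens to cover it as well.

Our algorithm uses the merge sequences and the style of dynamic programming that Guillemot and Marx [15] developed for permutation patterns, and which led to twin-width [3]. Simplifying an instance until it has no large grid is a strategy also used by Hatzel et al. [16] for Directed Multicut. The fact that colors alternate only a few times within one block of a solution is central in [18], and Lemma 9 below exploits a generalization of it.

**Our Contributions.** Consider the bipartite graphs with sides $\{a_1,\dots,a_t\}$ and $\{b_1,\dots,b_t\}$ in which $a_i$ and $b_j$ are adjacent exactly when

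- $i=j$ (the *matching* $M_t$),
- $i\le j$ (the *half graph* $L_t$), or
- $i\ne j$ (the *crown* $C_t$).

Let $C_t^+$ be $C_t$ with one additional isolated vertex. A graph class is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 1.** *Let $\mathcal G$ be a hereditary class, and parameterize Consecutive Co-Clustering($\mathcal G$) by the total number of blocks.*

1. *If $K_2+K_1\notin\mathcal G$, then the problem is polynomial-time solvable.*
2. *If $K_2+K_1\in\mathcal G$ and, for some $t$, none of $M_t,L_t,C_t^+$ belongs to $\mathcal G$, then it is NP-hard and fixed-parameter tractable.*
3. *In all other cases it is W[1]-hard.*

*For tensors of any fixed order $d\ge3$, the problem is polynomial-time solvable in Case 1 and W[1]-hard otherwise.*

The algorithm behind Case 2 is not limited to pairwise conflicts. Over a bounded alphabet, it handles every rule that depends only on the set of symbols in a cluster and is preserved under taking subsets (Theorem 8). Examples are "at most five different values" and "all values fit in a unit ball". Table 1 lists the main consequences.

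*Table 1: Results for consecutive co-clustering. The number of blocks is always a parameter.*

| Homogeneity rule | Order | Further parameter | Complexity |
|---|---|---|---|
| maximum norm | 2 | – | W[1]-hard [Corollary 5] |
| maximum norm, integer entries | 2 | $c$ | FPT [Corollary 11] |
| maximum norm, factor $1+\varepsilon$ | 2 | $1/\varepsilon$ | FPT [Corollary 11] |
| any subset-closed rule | 2 | alphabet size | FPT [Theorem 8] |
| each symbol in at most $\mu$ maximal independent sets | 2 | $\mu$ | FPT [Theorem 12] |
| maximum norm, entries $0,1,2$ | $\ge3$ | – | W[1]-hard [Theorem 7] |

## 2 Formal Definitions and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[i,j]=\{i,\dots,j\}$. The $O^*$-notation hides factors polynomial in the input size. Throughout, $w:=k+\ell$.

**Problem Definition.** A *cut* is the gap between two consecutive rows or two consecutive columns. A *co-clustering* consists of at most $k-1$ row cuts and at most $\ell-1$ column cuts. It is a *solution* if all its clusters are homogeneous. Additional cuts never hurt, so for $k\le m$ and $\ell\le n$ one may equally ask for exactly $k$ and $\ell$ blocks, as in [4].

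For a tensor of order $d$, the input bounds the number of blocks on each of the $d$ axes, and a cluster is a product of $d$ blocks. Two positions are *neighbors* if they differ by one in one coordinate and agree in all others. Since $\mathcal G$ is hereditary, our algorithms may assume that every symbol occurs in $A$.

**Observation 2.** *If $K_2+K_1\notin\mathcal G$, then Consecutive Co-Clustering($\mathcal G$) is polynomial-time solvable for every order. Otherwise it is NP-hard.*

*Proof.* In a graph without an induced $K_2+K_1$, being equal or non-adjacent is an equivalence relation. Any two positions of a cluster are joined by a path of neighbors within the cluster. Thus, a set of cuts makes all clusters homogeneous if and only if it separates every two neighbors with conflicting symbols. Each such pair forces one specific cut, and it suffices to count these cuts.

The conflict graph of the alphabet $\{0,1,2\}$ with $c=1$ is $K_2+K_1$. This case is NP-hard [4, Section 3.3]. ∎

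**Two Known Results.** The first tool is a Ramsey-type theorem [10]; see also [1].

> **(F1)** There is a computable function $\gamma$ such that every bipartite graph with more than $\gamma(t)$ distinct neighborhoods on one side contains $M_t$, $L_t$, or $C_t$ as an induced subgraph.

A *division* partitions the rows into $u$ intervals and the columns into $v$ intervals, for arbitrary $u,v$. These intervals are its *parts*. The product of a row part and a column part is a *zone*. A set $P\subseteq[m]\times[n]$ is *$D$-sparse* if, in every division, at most $D\max\{u,v\}$ zones meet $P$. A subset of one row is $1$-sparse, and the union of a $D$-sparse and a $D'$-sparse set is $(D+D')$-sparse.

An *$r\times s$ grid* in $P$ consists of $r$ disjoint row intervals and $s$ disjoint column intervals all of whose $rs$ products meet $P$. The Marcus–Tardos theorem [19], with the bounds of [12, 8], says that a $u\times v$ binary matrix whose ones contain no $t\times t$ grid has at most $2^{O(t)}\max\{u,v\}$ ones. Applying it to the matrix that records which zones meet $P$ gives the second tool.

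> **(F2)** A set without a $t\times t$ grid is $2^{O(t)}$-sparse.

**Parameterized Algorithmics.** We use the standard notions of fixed-parameter tractability (FPT) and W[1]-hardness [9]. Our reductions start from Clique, which asks whether a graph $G$ has $\kappa$ pairwise adjacent vertices. This problem is W[1]-hard with respect to $\kappa$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in $f(\kappa)|G|^{o(\kappa)}$ time for any computable $f$ [5].

We will use the relations $R_{rs}$ on the vertices of $G$, for $r,s\in[\kappa]$, where $R_{rr}$ is equality and $R_{rs}$ is adjacency for $r\neq s$. A clique of size $\kappa$ exists if and only if there are vertices $x_1,\dots,x_\kappa,y_1,\dots,y_\kappa$ with

$$(x_r,y_s)\in R_{rs}\quad\text{for all } r,s\in[\kappa].\tag{1}$$

## 3 Intractability Results

All reductions store the values of variables in the locations of cuts. Section 3.1 describes the shared construction. We then treat half graphs and matchings (Section 3.2), crowns (Section 3.3), and tensors (Section 3.4).

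### 3.1 Tracks and Tiles

We need two conflicting symbols, called *red* and *blue*, and a *blank* symbol that conflicts with nothing. All entries that we do not specify are blank.

Fix an integer $N\ge1$. A *track* consists of $N+1$ consecutive indices on one axis, numbered $0,\dots,N$. A cut between its indices $x-1$ and $x$ has *value* $x\in[N]$.

Each axis consists of an initial index $*$ followed by some number $p$ of tracks, and we allow $p+1$ cuts on it. Consider the line along this axis on which all other coordinates are $*$. On this line, index $*$ is red. Odd-numbered tracks are blue at $0$ and red at $N$, and even-numbered tracks are red at $0$ and blue at $N$.

These entries force one cut directly after $*$ and one cut within each track, which exhausts the budget. Whatever the values of these cuts, every cluster with a coordinate $*$ contains at most one non-blank symbol. Hence, choosing a co-clustering amounts to giving each track a value in $[N]$.

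For matrices, a *module* is a pair of consecutive tracks. Between consecutive modules we place a spare track, whose cut keeps them in different blocks. A row module and a column module meet in a *tile*. It consists of four squares $Q_{ee'}$ with $e,e'\in\{1,2\}$, where $Q_{ee'}$ lies in row track $e$ and column track $e'$ and is indexed by $[0,N]^2$.

The values $x_1,x_2$ of the row tracks and $y_1,y_2$ of the column tracks split the tile into $3\times3$ pieces. The tile is *satisfied* if no piece contains a conflict. No cluster meets two tiles, so the solutions are exactly the choices of values that satisfy all tiles.

**Lemma 3.** *For any two tracks of modules, with values $x$ and $x'$, either of the equations $x=x'$ and $x+x'=N+1$ can be enforced by adding at most three modules, without changing existing tiles or imposing further restrictions.*

*Proof.* Take a square whose tracks have values $x$ and $y$. Make the positions $(i,i)$ red for all $i\in[0,N]$, and make $(0,N)$ and $(N,0)$ blue (Figure 1, left). Position $(i,i)$ shares a piece with a blue position if and only if $y\le i<x$ or $x\le i<y$. A tile containing only these entries is therefore satisfied if and only if $x=y$. Mirroring the square from left to right gives the condition $x+y=N+1$.

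To relate a row track to a column track, form a chain from the former through a new column module and a new row module to the latter. To relate two row tracks, pass through a new column module, a new row module, and another new column module. Two column tracks are handled symmetrically. We use only the first track of each new module. The last link of the chain enforces the desired equation, and all other links enforce equality. Each link occupies its own new tile. ∎

In each remaining tile, $Q_{11}$ contains only symbols $a_i$ and blanks, $Q_{22}$ contains only symbols $b_j$ and blanks, and the other two squares are blank. Only the *central* piece meets both $Q_{11}$ and $Q_{22}$, so only this piece can contain a conflict. It includes exactly the following positions of these two squares:

$$(i,j)\in Q_{11}\text{ with } i\ge x_1,\ j\ge y_1,\qquad (i,j)\in Q_{22}\text{ with } i<x_2,\ j<y_2.\tag{2}$$

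$$
\begin{array}{cc|cc}
\mathsf R&\cdot&\cdot&\mathsf B\\
\cdot&\mathsf R&\cdot&\cdot\\\hline
\cdot&\cdot&\mathsf R&\cdot\\
\mathsf B&\cdot&\cdot&\mathsf R
\end{array}
\qquad\qquad
\begin{array}{cc|ccc|c}
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\\hline
\cdot&a_1&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&a_4&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&b_1&\cdot&\cdot\\\hline
\cdot&\cdot&\cdot&\cdot&b_4&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot
\end{array}
$$

*Figure 1: Left: a square enforcing equality for $N=3$, cut at $x=y=2$. Right: the tile of Theorem 4 for $N=2$ and the relation $x\ne y$, cut at $x=1$ and $y=2$.*

### 3.2 Half Graphs and Matchings

**Theorem 4.** *Let $\mathcal G$ be hereditary and contain all half graphs or all matchings. Then Consecutive Co-Clustering($\mathcal G$) is W[1]-hard with respect to $w$. Under ETH, it cannot be solved in $f(w)(mn)^{o(w)}$ time for any computable $f$.*

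*Proof.* Let $(G,\kappa)$ be a Clique instance with vertex set $[N]$, and let $t:=N^2$. The conflict graph is $L_t+K_1$ or $M_t+K_1$. It belongs to $\mathcal G$, because it arises from $L_{t+1}$ or $M_{t+1}$ by deleting $b_{t+1}$. The isolated vertex is the blank, $a_1$ is red, and $b_1$ is blue.

Create $\kappa$ row modules and $\kappa$ column modules. By Lemma 3, we can force both tracks of row module $r$ to have the same value $x_r$, and both tracks of column module $s$ to have the same value $y_s$.

Let $\nu(i,j):=(i-1)N+j$. The tile of row module $r$ and column module $s$ is filled as follows. For each $(i,j)\in[N]^2\setminus R_{rs}$, write $a_{\nu(i,j)}$ at position $(i,j)$ of $Q_{11}$, and $b_{\nu(i,j)}$ at position $(i-1,j-1)$ of $Q_{22}$ (Figure 1, right).

By (2), any symbols $a_u$ and $b_v$ in the central piece satisfy
$$v\le\nu(x_r,y_s)\le u.$$
In either graph, they conflict if and only if $u=v=\nu(x_r,y_s)$. These two particular symbols are present if and only if $(x_r,y_s)\notin R_{rs}$. Hence, all tiles can be satisfied if and only if (1) can.

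There are $O(\kappa)$ modules, so $w=O(\kappa)$ and $m,n=O(\kappa N)$. Both claims follow. ∎

**Corollary 5.** *Both lower bounds of Theorem 4 hold for Consecutive Co-Clustering$_\infty$.*

*Proof.* Replace $a_u$ by $u$, the blank by $t+1$, and $b_v$ by $t+1+v$, and set $c:=t$. The only values that differ by more than $c$ are $a_u$ and $b_v$ with $u\le v$. The conflict graph is thus $L_t+K_1$. ∎

Trying all co-clusterings takes $(mn)^{O(w)}$ time, so this exponent is optimal up to a constant factor under ETH.

### 3.3 Crowns

**Theorem 6.** *If $\mathcal G$ contains all graphs $C_t^+$, then Consecutive Co-Clustering($\mathcal G$) is W[1]-hard with respect to $w$.*

*Proof.* Let $(G,\kappa)$ be a Clique instance with vertex set $[t]$, at least one edge, and $\kappa\ge2$. We use $C_t^+$, with $a_1$ as red and $b_2$ as blue. Number the ordered pairs of adjacent vertices from $1$ to $N$, and let $\operatorname{tail},\operatorname{head}\colon[N]\to[t]$ return their components. A clique of size $\kappa$ exists if and only if there are $v_r,e_{rs}\in[N]$ with
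$$\operatorname{tail}(v_r)=\operatorname{tail}(e_{rs}),\qquad \operatorname{tail}(v_s)=\operatorname{head}(e_{rs})\qquad(1\le r<s\le\kappa).$$

Represent each of these variables by a track in a module of its own. Every constraint has the form $\varphi(x)=\psi(x')$ with $\varphi,\psi\colon[N]\to[t]$. For each constraint, add a row module with values $x_1,x_2$ and a column module with values $y_1,y_2$. Use Lemma 3 to enforce
$$x_1=x,\qquad x_2=x',\qquad x_1+y_1=x_2+y_2=N+1.$$
In their common tile, for each $i\in[N]$, write $a_{\varphi(i)}$ at position $(i,N+1-i)$ of $Q_{11}$ and $b_{\psi(i)}$ at position $(i-1,N-i)$ of $Q_{22}$.

By (2), the central piece has exactly two non-blank entries, namely $a_{\varphi(x)}$ and $b_{\psi(x')}$. So the tile is satisfied if and only if $\varphi(x)=\psi(x')$. In total we use $O(\kappa^2)$ modules. ∎

### 3.4 Tensors

**Theorem 7.** *For tensors of any fixed order $d\ge3$, the problem is W[1]-hard with respect to the total number of blocks, even for the conflict graph $K_2+K_1$.*

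*Proof.* It suffices to treat $d=3$, since axes of length one can be added. Let $(G,\kappa)$ be a Clique instance with vertex set $[t]$, and let $N:=2t$. The three axes receive tracks with values $x_r$, $y_s$, and $z_{rs}$, respectively, for $r,s\in[\kappa]$. Consecutive tracks are separated by spare tracks.

For each $r,s$, consider the cube $[0,N]^3$ in which the tracks of $x_r$, $y_s$, and $z_{rs}$ meet. Make $(0,0,0)$ and $(N,N,N)$ blue. Make $(i,j,h)$ red if

- $i+j+h\in\{N-1,N\}$, or
- $i+j+h=N+1$ and $(i,j)\notin R_{rs}$.

No cluster meets two cubes, and each cube is cut into eight pieces. Two pieces contain blue. With $\sigma:=x_r+y_s+z_{rs}$, the coordinate sums occurring in the first form the interval $[0,\sigma-3]$, and those in the second form $[\sigma,3N]$.

If $\sigma\ge N+2$, the first piece contains red. If $\sigma\le N$, the second does. If $\sigma=N+1$, the only position in these two pieces that can be red is $(x_r,y_s,z_{rs})$. So the cube is free of conflicts if and only if $\sigma=N+1$ and $(x_r,y_s)\in R_{rs}$.

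For $x_r,y_s\in[t]$, the required value $z_{rs}=N+1-x_r-y_s$ lies in $[N]$, and no other cube restricts it. Thus, a solution exists if and only if (1) can be satisfied. There are $O(\kappa^2)$ blocks. ∎

## 4 Tractability Results

We now show that, for matrices, Section 3 has found all sources of W[1]-hardness. Section 4.1 solves the problem when a short list of allowed symbol sets is given. Section 4.2 applies this to the maximum norm. Section 4.3 computes such a list whenever the three obstructions are excluded.

### 4.1 Few Allowed Sets

Let $\mathcal F$ be a nonempty family of subsets of $\Sigma$ that is closed under intersection. Call a set of symbols *allowed* if it is contained in a member of $\mathcal F$. The members play the role of the intervals in the cluster boundaries of [4].

**Theorem 8.** *Given $A$, $\mathcal F$, $k$, and $\ell$, one can find a co-clustering in which the symbol set of every cluster is allowed, or decide that none exists, in $O^*\big((2|\mathcal F|)^{O(w^2)}\big)$ time.*

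For an allowed set $S$, let $\operatorname{cl}(S)$ be the smallest member of $\mathcal F$ containing it. If some single symbol is not allowed, we reject. Symbols with the same closure lie in the same members of $\mathcal F$ and can be identified, so we assume $|\Sigma|\le|\mathcal F|$. If cuts can be made in one direction only, then greedily making each block as long as possible is optimal. So we also assume $k,\ell,m,n\ge2$.

The proof uses two lemmas. The first replaces the matrix by a sparse set of entries, as far as the clusters crossing one given cut are concerned. The second solves sparse instances.

Let $h$ be a row cut. A *window at $h$* consists of a row interval $I$ with rows on both sides of $h$, together with a partition of the columns into at most $\ell$ intervals $J$. Its clusters are the rectangles $I\times J$. The window is *good* if the symbol sets of all its clusters are allowed. Windows at column cuts are defined symmetrically, with $k$ in place of $\ell$.

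**Lemma 9.** *Given a row cut $h$, one can compute in polynomial time a set of pairs $(p,\alpha)$ of a position and a symbol, called marks, with the following properties.*

1. *A window at $h$ is good if and only if, for each of its clusters, the symbols of the marks located in that cluster form an allowed set.*
2. *The positions of the marks form an $|\mathcal F|^2\,2^{O(\ell)}$-sparse set.*

*Proof.* We work with a matrix $B$ whose entries are sets of symbols, starting with $B(p):=\{A(p)\}$. For a rectangle $R$, write $B(R):=\bigcup_{p\in R}B(p)$. Windows are judged in $B$ by the sets $B(R)$ of their clusters.

*Saturation.* As long as some new symbol $\alpha$ can be added to some $B(p)$ so that all good windows stay good, add it. There are at most $mn|\Sigma|$ additions. An addition cannot turn a bad window into a good one, so the good windows are always those of $A$.

An addition is prohibited exactly when some good window has a cluster $R\ni p$ for which $B(R)\cup\{\alpha\}$ is not allowed. This can be tested in polynomial time. Enumerate all rectangles $R=I\times J$ that cross $h$ and for which $B(R)$ is allowed. Then check greedily whether the columns to the left and to the right of $J$ can be split into at most $\ell-1$ intervals in total, each with an allowed symbol set in the rows $I$.

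*Marks.* From now on, $B$ is the final matrix. For each column, each side of $h$, and each symbol $\alpha$ occurring in $B$ there, mark the occurrence of $\alpha$ nearest to $h$. A rectangle that crosses $h$ and contains an occurrence of $\alpha$ also contains the corresponding mark. This proves the first property.

*Witnesses.* The marks in the two rows next to $h$ occupy a $2$-sparse set. By symmetry, it remains to consider the marks $(p,\alpha)$ below $h$ that are not in the row next to $h$.

Let $p'$ be the position directly above $p$. It lies below $h$, and $\alpha\notin B(p')$. Since $\alpha$ could not be added there, some good window $W_p$ has a cluster $R_p\ni p'$ such that
$$B(R_p)\cup\{\alpha\}\ \text{ is not allowed.}\tag{3}$$
In particular, $\alpha\notin B(R_p)$. The cut $h$ splits $R_p$ into an upper half $R_p^\uparrow$ and a lower half $R_p^\downarrow$. Define the *type* of the mark to be the pair $\big(\alpha,\operatorname{cl}(B(R_p^\downarrow))\big)$.

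There are at most $|\mathcal F|^2$ types. By (F2), it suffices to show that the positions of the marks of one type $(\alpha,F)$ contain no $3\times(2\ell+1)$ grid.

*Excluding a grid.* Suppose that there is such a grid. Choose a position $p_{ij}$ of this type in each of its zones, where $i\in[3]$ increases downwards and $j\in[2\ell+1]$ increases to the right. Write $R_{ij}$ for $R_{p_{ij}}$. For even $j$, let $J_j$ be the interval of columns strictly between $p_{1,j-1}$ and $p_{1,j+1}$. These $\ell$ intervals are disjoint.

Let $j$ be even and $i\in\{2,3\}$. The rectangle $R_{ij}$ spans the column of $p_{ij}$ and the rows of both $p_{1,j-1}$ and $p_{1,j+1}$. It contains neither of these two positions, because $\alpha\notin B(R_{ij})$. Hence, all its columns lie in $J_j$.

Among the windows $W_{p_{3j}}$, choose one, $W$, whose row interval $I$ extends farthest upwards. Then $I$ includes the rows of all $R_{3j}^\uparrow$. Below $h$, it reaches the row directly above some $p_{3j}$, so it also includes the rows of all $p_{2j}$ and all $R_{2j}^\downarrow$. For every even $j$, therefore,
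$$B(I\times J_j)\supseteq B(R_{3j}^\uparrow)\cup B(R_{2j}^\downarrow)\cup\{\alpha\}.$$
Any member of $\mathcal F$ containing this set contains $\operatorname{cl}(B(R_{2j}^\downarrow))=F\supseteq B(R_{3j}^\downarrow)$. It then contains $B(R_{3j})\cup\{\alpha\}$, which is impossible by (3).

So none of the sets $B(I\times J_j)$ is allowed. Since $W$ is good, it has a cut inside each of the $\ell$ intervals $J_j$. But it has at most $\ell-1$ cuts, a contradiction. ∎

We describe co-clusterings by *labelings*, that is, by non-decreasing maps $f\colon[m]\to[k]$ and $g\colon[n]\to[\ell]$. The next lemma adapts the method of Guillemot and Marx [15].

**Lemma 10.** *Let an integer $D\ge1$, a $D$-sparse set $P\subseteq[m]\times[n]$, and a list $\Lambda(p)\subseteq[k]\times[\ell]$ for each $p\in P$ be given. In $O^*\big((wD)^{O(w)}\big)$ time, one can find a labeling with $(f(i),g(j))\in\Lambda(i,j)$ for all $(i,j)\in P$, or decide that none exists.*

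*Proof.* Assume $P\neq\emptyset$, and call a position of $P$ *satisfied* if its pair of labels is in its list. The *graph* of a division has the parts as vertices. A row part and a column part are adjacent if their zone meets $P$.

*Merge sequence.* We construct divisions $\mathcal D_0,\dots,\mathcal D_{m+n-2}$ in which every part with more than one index has degree at most $3D$. In $\mathcal D_0$, all parts are singletons. Suppose that the current division has $u$ row parts and $v$ column parts, where by symmetry $u\ge v$ and $u\ge2$. Its graph has at most $Du$ edges, and there are $\lfloor u/2\rfloor\ge u/3$ disjoint pairs of consecutive row parts. So one pair has total degree at most $3D$, and we merge it. No other degree increases. The last division has just the two parts $[m]$ and $[n]$.

*Subproblems.* A *sketch* on a set of parts assigns to each part $X$ a nonempty interval $[\operatorname{lo}(X),\operatorname{hi}(X)]$ of labels. We require that singleton parts receive a single label, and that $\operatorname{hi}(X)\le\operatorname{lo}(X')$ whenever $X$ precedes $X'$ on the same axis. A part is *open* if it receives more than one label, and *closed* otherwise. Every sketch has at most $(k-1)+(\ell-1)<w$ open parts. An assignment of labels *follows* the sketch if, on each part, it is non-decreasing and stays within the interval of that part.

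A *subproblem* $(\tau,\mathcal C,\varphi)$ consists of

- a nonempty connected set $\mathcal C$ of parts of $\mathcal D_\tau$, and
- a sketch $\varphi$ on the set $N[\mathcal C]$ of these parts and their neighbors, whose open parts are exactly those in $\mathcal C$.

It is *feasible* if some assignment following $\varphi$ satisfies all positions of $P$ whose row or column lies in a part of $\mathcal C$. The whole instance is the subproblem on the last division with the intervals $[1,k]$ and $[1,\ell]$. There are no subproblems for $\tau=0$.

*Recurrence.* Let $\mathcal W$ be the set of parts of $\mathcal D_{\tau-1}$ contained in parts of $N[\mathcal C]$. A *refinement* of $\varphi$ is a sketch $\psi$ on $\mathcal W$ that agrees with $\varphi$ on unchanged parts. If the part created in step $\tau$ belongs to $N[\mathcal C]$, then $\psi$ must give its two halves subintervals of its interval. There are at most $w^4$ refinements.

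Every open part of $\psi$ lies within a part of $\mathcal C$, so all its neighbors in $\mathcal D_{\tau-1}$ belong to $\mathcal W$. Hence, each connected component $\mathcal C'$ of the open parts of $\psi$ defines a subproblem $(\tau-1,\mathcal C',\psi|_{N[\mathcal C']})$. We claim that $(\tau,\mathcal C,\varphi)$ is feasible if and only if, for some refinement $\psi$,

- (a) all these subproblems are feasible, and
- (b) every position of $P$ in a row or column of $\mathcal C$ whose two parts are both closed in $\psi$ is satisfied by their labels.

For necessity, take an assignment showing feasibility. Give each of the two halves the interval between its smallest and its largest label. The same assignment then proves (a) and (b).

For sufficiency, label the closed parts as prescribed, and label each component by an assignment showing that its subproblem is feasible. The result follows $\psi$, and hence $\varphi$. Consider a position of $P$ in a row or column of $\mathcal C$. If both its parts are closed, it is satisfied by (b). Otherwise, one part lies in a component $\mathcal C'$, and the other is closed or also lies in $\mathcal C'$. The position is then satisfied by the assignment for $\mathcal C'$.

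*Running time.* A set $\mathcal C$ consists of fewer than $w$ parts, each of degree at most $3D$. It can be traced by a walk of fewer than $2w$ steps, so there are at most $(m+n)(3D+1)^{2w}$ choices per division. Moreover, $|N[\mathcal C]|\le w(3D+1)$. On each axis, the interval endpoints of a sketch form a non-decreasing sequence, which is determined by how often each label occurs. So there are at most $(2w(3D+1)+1)^w$ sketches per set $\mathcal C$.

We evaluate all subproblems in order of increasing $\tau$ and store an assignment for each feasible one. ∎

*Proof of Theorem 8.* We use iterative compression and solve the problem for the first $i$ rows, for $i=1,\dots,m$. If any of these instances has no solution, neither does the input. For $i\ge2$, take a solution for the first $i-1$ rows. Add the cut before row $i$, and add at most $\ell-1$ greedily chosen cuts for row $i$ alone, rejecting if these do not suffice. We may thus assume that we know a set $Z$ of at most $2w$ cuts all of whose clusters have allowed symbol sets.

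Consider any labeling $(f,g)$. If the two rows next to a row cut $h\in Z$ have the same label $r$, then $f^{-1}(r)$ and the column blocks form a window at $h$. Column cuts in $Z$ give windows in the same way. Every cluster of $(f,g)$ either belongs to one of these windows or is contained in a cluster of $Z$. So $(f,g)$ is a solution if and only if all these windows are good.

Compute the marks of Lemma 9 separately for each $h\in Z$. Then enumerate the following choices.

- Choose the labels of all rows and columns next to cuts of $Z$.
- For each row cut $h\in Z$ whose two rows received the same label $r$, and each $s\in[\ell]$, choose a set $F_{h,s}\in\mathcal F$. Proceed symmetrically for column cuts.

There are $w^{O(w)}|\mathcal F|^{O(w^2)}$ choices. For each of them, start with the full list $[k]\times[\ell]$ at every position. Enforce the chosen label of a row or column through the list of its first position. For $h$, $r$, and $s$ as above, and each mark $(p,\alpha)$ of $h$ with $\alpha\notin F_{h,s}$, remove $(r,s)$ from $\Lambda(p)$. Again, treat column cuts symmetrically.

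The lists express that all marks of $h$ in cluster $(r,s)$ have their symbols in $F_{h,s}$. By Lemma 9, a labeling is a solution if and only if it obeys the lists of some choice. Only the positions of marks and at most $4w$ further positions have restricted lists, and together they form an $|\mathcal F|^2\,2^{O(w)}$-sparse set. By Lemma 10, each choice takes $O^*\big(|\mathcal F|^{O(w)}2^{O(w^2)}\big)$ time. ∎

### 4.2 The Maximum Norm

The reduction behind Corollary 5 distinguishes cost $c$ from cost $c+1$ for large $c$. Such precision is necessary for hardness.

**Corollary 11.** *For integer entries and integer cost $c$, Consecutive Co-Clustering$_\infty$ is solvable in $O^*\big(((c+1)w)^{O(w^2)}\big)$ time. For rational entries and $0<\varepsilon\le1$, a co-clustering of cost at most $1+\varepsilon$ times the minimum can be found in $O^*\big((w/\varepsilon)^{O(w^2)}\big)$ time.*

*Proof.* As noted in [4], integer yes-instances satisfy $|\Sigma|\le(c+1)k\ell$. Let $\mathcal F$ consist of the empty set and the sets $\Sigma\cap[a,b]$ with $a\in\Sigma$ and $a\le b\le a+c$. This family is closed under intersection and has at most $(c+1)^2k\ell+1$ members, so Theorem 8 gives the first claim.

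For the second claim, test cost zero by Observation 2. Then let $q:=\lceil1/\varepsilon\rceil$ and try the positive differences $c$ between entries in increasing order. Replace each entry $a$ by $\lfloor qa/c\rfloor$ and solve this integer instance with cost $q$.

Entries at distance at most $c$ are mapped to integers at distance at most $q$. So we succeed at the latest when $c$ is the optimum. Conversely, entries mapped to integers at distance at most $q$ differ by less than $(q+1)c/q\le(1+\varepsilon)c$. ∎

By Theorem 7 with entries $0,1,2$, no factor below $2$ is achievable in FPT time for tensors of order three, unless FPT = W[1].

### 4.3 Excluding the Three Obstructions

Call a maximal independent set of $H$ a *palette*. We cannot simply pass all palettes to Theorem 8. For $t\ge 3$, the crown $C_t$ has $t+2$ palettes, and yet the class of induced subgraphs of crowns is tractable. What can be bounded is the number of palettes containing any one symbol.

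**Theorem 12.** *If every symbol lies in at most $\mu$ palettes, then Consecutive Co-Clustering is fixed-parameter tractable with respect to $(w,\mu)$.*

*Proof.* Palettes can be enumerated with polynomial delay [20], and there are at most $\mu|\Sigma|$ of them. We select a subfamily, of size bounded in terms of $w$ and $\mu$, such that the symbol set of each cluster of each solution lies in a selected palette. Closing this subfamily under intersection and applying Theorem 8 then proves the claim.

*Search tree.* The nodes are pairs $(\mathcal K,Z)$ of a set of palettes and a set of cuts, and the root is $(\emptyset,\emptyset)$. A *defect* is a pair of equal or neighboring positions that are not separated by $Z$ and whose symbols lie in no common member of $\mathcal K$. At a node of depth less than $k\ell+w$ that has a defect, pick one defect and branch:

- add to $\mathcal K$ one of the at most $\mu$ palettes containing both symbols, or
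- if the two positions differ, add the cut between them to $Z$.

The tree has at most $(\mu+1)^{k\ell+w}$ leaves.

*Selection.* For each leaf $(\mathcal K,Z)$ without defects, let $\mathcal F_1:=\mathcal K$. Given $\mathcal F_i$, pick one symbol $z(F,K)\in F\cap K$ for every intersecting pair $F\in\mathcal F_i$, $K\in\mathcal K$. Let $\mathcal F_{i+1}$ consist of all palettes containing one of the picked symbols. Then $|\mathcal F_{i+1}|\le\mu|\mathcal K||\mathcal F_i|$. We select the members of $\mathcal F_1,\dots,\mathcal F_{|\mathcal K|}$ for all these leaves, and reject if there is no such leaf. The number of selected palettes is bounded by a computable function of $w$ and $\mu$.

*Correctness.* Fix a solution and, for each of its clusters, a palette containing its symbols. Call a node *consistent* if it uses only these palettes and only cuts of the solution. The root is consistent. Every branching step adds a new element, so a consistent node has depth at most $k\ell+w-2$.

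If a consistent node has a defect, then the two chosen positions either share a cluster of the solution or are separated by one of its cuts. In both cases the node has a consistent child. Thus, there is a consistent leaf $(\mathcal K,Z)$ without defects.

Let $S$ be the symbol set of a cluster of the solution. No cut of $Z$ passes through this cluster. Hence, any two equal or neighboring positions in it have their symbols in a common member of $\mathcal K$. The cluster is connected, so the nonempty sets $S\cap K$ with $K\in\mathcal K$ cover $S$ and have a connected intersection graph. We can therefore order the corresponding palettes as $K_1,\dots,K_r$ so that
$$S_i:=S\cap(K_1\cup\dots\cup K_i)$$
meets $K_{i+1}$ for each $i<r$.

We show by induction that $S_i$ lies in a member of $\mathcal F_i$. This is clear for $i=1$. Suppose $S_i\subseteq F\in\mathcal F_i$ and $i<r$. Then $F$ meets $K_{i+1}$, so $z:=z(F,K_{i+1})$ is defined. This symbol lies in both palettes and thus conflicts with nothing in $F\cup K_{i+1}\supseteq S_{i+1}$. As $S_{i+1}\subseteq S$ is independent, so is $S_{i+1}\cup\{z\}$. Any palette containing this set belongs to $\mathcal F_{i+1}$.

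Hence, $S=S_r$ lies in a selected palette. ∎

**Lemma 13.** *Let $H$ be $q$-colorable and contain none of $M_t,L_t,C_t^+$ as an induced subgraph. Then every vertex lies in at most $2^{q\gamma(t)^{q-1}}$ palettes.*

*Proof.* Fix a vertex $z$, and obtain $H_z$ by deleting $z$ and its neighbors. The palettes containing $z$ correspond to the maximal independent sets of $H_z$. The graph $H_z$ has no induced $M_t$ or $L_t$. It has no induced $C_t$ either, since adding $z$ would give $C_t^+$.

Color $H_z$ properly with $q$ colors. By (F1), the vertices of one color class have at most $\gamma(t)$ distinct neighborhoods in any other class. So $H_z$ has at most $q\gamma(t)^{q-1}$ distinct neighborhoods overall. A maximal independent set contains either all or none of the vertices with a given neighborhood, and the bound follows. ∎

*Proof of Theorem 1.* Case 1 and the NP-hardness in Case 2 are Observation 2. Together with Theorem 7, this observation also gives the statement on tensors.

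In Case 2, set $q:=k\ell$ and $\mu:=2^{q\gamma(t)^{q-1}}$. Any solution yields a proper $q$-coloring of $H$: color each symbol by a cluster in which it occurs. We enumerate palettes and reject as soon as some symbol has appeared in more than $\mu$ of them, which is correct by Lemma 13. Otherwise, we apply Theorem 12.

In Case 3, one of the three families has infinitely many members in $\mathcal G$. Each family is a chain under the induced subgraph relation, so $\mathcal G$ contains the whole family. Theorem 4 or Theorem 6 applies. ∎

We can also classify matrices with missing entries, which conflict with nothing. This is the setting of labeled point sets in the plane.

**Corollary 14.** *Let $\mathcal G$ be hereditary, and allow missing entries. The problem is W[1]-hard with respect to $w$ if $\mathcal G$ contains all matchings, all half graphs, or all crowns. Otherwise it is fixed-parameter tractable.*

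*Proof.* Apply Theorem 1 to the hereditary class $\mathcal G^+:=\mathcal G\cup\{H+K_1\mid H\in\mathcal G\}$. For $t\ge2$, this class contains $M_t$, $L_t$, or $C_t^+$ if and only if $\mathcal G$ contains $M_t$, $L_t$, or $C_t$, respectively. ∎

The two classifications differ on natural examples. Let the symbols be ordered pairs, in conflict when they differ in both components. The pairs of an independent set all agree in the first component or all agree in the second, so $\mu\le2$. On the other hand, the pairs $(1,i)$ and $(2,j)$ form crowns. This problem is therefore fixed-parameter tractable for complete matrices and W[1]-hard once entries may be missing.

## 5 Conclusion

Matchings, half graphs, and crowns with an isolated vertex are the only obstructions to fixed-parameter tractability of consecutive co-clustering. The maximum norm is hard because its conflict graphs contain half graphs, and rounding the entries removes the large ones.

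Several questions remain. Our reduction for crowns uses quadratically many blocks, and we do not know whether exhaustive search is optimal for this family. Theorem 8 covers conflicts among more than two symbols, but the proof of Theorem 12 relies on conflicts being pairwise, so a classification of conflict hypergraphs is open. Finally, it would be interesting to know whether Case 2 of Theorem 1 stays fixed-parameter tractable when some entries may be discarded as outliers, with their number as an additional parameter.

## References

[1] J. Balogh and B. Bollobás. Unavoidable traces of set systems. *Combinatorica* 25(6), 2005.

[2] É. Bonnet, P. Giannopoulos, and M. Lampis. On the parameterized complexity of red-blue points separation. *Journal of Computational Geometry* 10(1), 2019.

[3] É. Bonnet, E. J. Kim, S. Thomassé, and R. Watrigant. Twin-width I: Tractable FO model checking. *Journal of the ACM* 69(1), 2022.

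[4] L. Bulteau, V. Froese, S. Hartung, and R. Niedermeier. Co-clustering under the maximum norm. arXiv:1512.05693, 2015. Preliminary version in *Proc. ISAAC*, 2014.

[5] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8), 2006.

[6] B. S. Chlebus and S. H. Nguyen. On finding optimal discretizations for two attributes. In *Proc. RSCTC*, 1998.

[7] H. Chu, Ajaykrishnan E S, D. Lokshtanov, A. Mundhra, T. Schibler, X. Xu, and J. Xue. Parameterized approximation of rectangle stabbing. arXiv:2604.04282, 2026.

[8] J. Cibulka and J. Kynčl. Better upper bounds on the Füredi–Hajnal limits of permutations. In *Proc. SODA*, 2017.

[9] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[10] G. Ding, B. Oporowski, J. Oxley, and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *Journal of Combinatorial Theory, Series B* 66(2), 1996.

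[11] M. Dom, M. R. Fellows, F. A. Rosamond, and S. Sikdar. The parameterized complexity of stabbing rectangles. *Algorithmica* 62, 2012.

[12] J. Fox. Stanley–Wilf limits are typically exponential. arXiv:1310.8378, 2013.

[13] V. Froese. *Fine-Grained Complexity Analysis of Some Combinatorial Data Science Problems*. PhD thesis, TU Berlin, 2018.

[14] P. Giannopoulos, C. Knauer, G. Rote, and D. Werner. Fixed-parameter tractability and lower bounds for stabbing problems. *Computational Geometry* 46(7), 2013.

[15] S. Guillemot and D. Marx. Finding small patterns in permutations in linear time. In *Proc. SODA*, 2014.

[16] M. Hatzel, L. Jaffke, P. T. Lima, T. Masařík, M. Pilipczuk, R. Sharma, and M. Sorge. Fixed-parameter tractability of Directed Multicut with three terminal pairs parameterized by the size of the cutset: twin-width meets flow-augmentation. In *Proc. SODA*, 2023.

[17] L. Kozma and J. Tan. Exact algorithms for optimal discretization. arXiv:2608.25197, 2026.

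[18] S. Kratsch, T. Masařík, I. Muzi, M. Pilipczuk, and M. Sorge. Optimal discretization is fixed-parameter tractable. In *Proc. SODA*, 2021. arXiv:2003.02475.

[19] A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *Journal of Combinatorial Theory, Series A* 107(1), 2004.

[20] S. Tsukiyama, M. Ide, H. Ariyoshi, and I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing* 6(3), 1977.
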